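# Byzantine-Resilient SGD in High Dimensions under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much independence among the honest workers is needed for Byzantine-resilient gradient aggregation. Consider $R$ stochastic gradients in $\mathbb R^d$ with variance at most one in every direction. If no worker is corrupt, pairwise independence already gives squared error $d/R$. If a constant fraction is corrupt, full independence gives $O(1+d/R)$.

We show that with a constant fraction of corrupt workers and only pairwise independence, the minimax squared error is
$$\Theta\big(1+d/R+\min\{\sqrt d,\ d/\sqrt R\}\big).$$
Dimension-free error therefore takes $\Theta(d^2)$ workers, even with unlimited computation. With $R=\Theta(d)$ and $k$-wise independence, the error is $\Theta(d^{1/k})$ for $k=2,3,5$. In general, $d\cdot\mathrm{polylog}(d)$ workers suffice for dimension-free error if and only if $k=\Omega(\log d/\log\log d)$. These upper bounds are attained in polynomial time, and they give convergence guarantees for strongly-convex and non-convex objectives.

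We also treat pairwise independent gradients that are exactly Gaussian, with an $\epsilon$ fraction corrupt. Here the error falls in steps as workers are added. It is unbounded below $d^2$ workers, and it is $\Theta(\epsilon^{2-2/t})$ between $d^t$ and $d^{t+2}$ workers, for every even $t\ge2$.

## 1 Introduction

In distributed stochastic gradient descent (SGD), a master combines the gradients of $R$ workers in every iteration. When an $\epsilon$ fraction of the workers is Byzantine, the master has to replace the average by a robust estimate. In high dimensions, the best guarantees come from spectral filters [DKK+16, SCV18]. These need a large subset of the honest gradients to have a small empirical covariance.

Data and Diggavi [DD20] prove that such a subset exists even if all workers sample from different distributions. They thereby drop one half of the usual i.i.d. assumption. They keep the other half, and they restrict their adversary expressly so that the honest gradients stay independent.

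Averaging needs very little of this independence. Its variance is the same whether the mini-batches are fully independent or only pairwise independent, as they may be when derived from a short common seed. So we ask: *does Byzantine resilience need more independence than averaging does, and if so, how much?*

### 1.1 Our contributions

We normalize the directional variance to one and measure squared error.

- **Pairwise independence.** For constant $\epsilon$, we determine the minimax error up to a constant factor for all $d$ and $R$. At $R=d$ it is $\Theta(\sqrt d)$, against $\Theta(1)$ under full independence. See Theorem 2.

- **$k$-wise independence.** The number of workers needed for constant error is $\Omega(d^{1+1/(k-1)})$ and $O(kd^{1+1/\lfloor k/2\rfloor})$. At $R=\Theta(d)$, the error is $\Theta(d^{1/k})$ for $k\in\{2,3,5\}$. The lower bounds come from incidence graphs without short cycles.

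- **Gaussian gradients.** With independent Gaussian gradients, $d/\epsilon^2$ workers give error $O(\epsilon^2)$. With pairwise independent ones, no fixed power of $d$ gives this dependence on $\epsilon$. We find the exact power of $\epsilon$ for $R=d^\gamma$ whenever $\gamma$ is not an even integer. See Theorem 3.

- **Convergence.** We prove a matrix concentration bound for $k$-wise independent, non-identically distributed vectors (Lemma 1). It yields convergence guarantees on heterogeneous data (Theorem 1).

### 1.2 Related work

Efficient robust mean estimation in high dimensions began with [DKK+16, LRV16]. For independent samples, the optimal squared error is $\Theta(\epsilon+d/R)$ under bounded covariance [LM21, DKP20] and $\Theta(\epsilon^2+d/R)$ for Gaussians [CGR18]. The subset lemma of [DD20] extends one from [CSV17], and both proofs use full independence. We use the filter of [AGS25] as a black box. As in [DD20, GDH26], we treat its output as an inexact gradient. We are not aware of earlier minimax bounds for robust mean estimation under $k$-wise independence.

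Limited independence is known to permit highly atypical events for bits and graphs [BGP12, AN08]. Graph girth has been used to build triplewise independent sequences [BLO21]. Trace moments have been used under limited independence for subspace embeddings [NN13], and our upper bound follows that method.

Our Gaussian lower bound uses the hidden-direction distributions of [DKS17]. There, and in the related trade-offs of [DKK+22], matching moments proves hardness for statistical query algorithms; [HL19] gives other computational evidence. Those results limit computation on independent samples. We show that these distributions can occur inside an exactly pairwise independent Gaussian sample, which limits every estimator. The proof borrows correction by mixing from [AGM03], the sine transform from [Kri79], and a decoupling argument from [Ver12].

### 1.3 Paper organization

Section 2 gives the model, and Section 3 states the results. Section 4 analyzes the estimator. Sections 5 and 6 prove the minimax bounds, and Section 7 lists open problems. The remaining proofs are in the appendices.

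### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Total variation distance is $\mathrm{TV}$, and $\varphi$ is the standard normal density. Random variables are *$k$-wise independent* if every set of at most $k$ of them is independent. Throughout, $k\ge2$. Unless stated otherwise, positive constants $c,C$ depend only on $\epsilon$.

## 2 Problem Setup

Worker $r$ holds $F_r=\frac1{n_r}\sum_{i=1}^{n_r}F_{r,i}$. The master wants to minimize $F=\frac1R\sum_rF_r$ over $\mathbb R^d$, and $F^*=\inf F$ is finite. At a point $x$, worker $r$ computes the average gradient $g_r(x)$ over a mini-batch of size $b$.

**Assumption 1 (Bounded directional variance).** For all $x$, all $r$ and all unit vectors $u$, a uniform $i\in[n_r]$ satisfies $\mathbb E\langle\nabla F_{r,i}(x)-\nabla F_r(x),u\rangle^2\le\sigma^2$.

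**Assumption 2 (Bounded gradient dissimilarity).** For all $x$ and $r$, we have $\|\nabla F_r(x)-\nabla F(x)\|\le\kappa$.

**Assumption 3 (Limited independence).** In each iteration, conditionally on the past, every mini-batch is uniformly distributed and the $R$ mini-batches are $k$-wise independent.

Thus $g_r(x)$ has mean $\nabla F_r(x)$ and covariance at most $(\sigma^2/b)I$.

**Remark 1.** The standing assumption of [DD20] bounds the total variance, but their subset lemma is stated for directional variance, as in Assumption 1. For isotropic noise the total variance is $d\sigma^2$. Spectral filters are designed to remove this factor of $d$, and our results measure how much of it can be removed.

### 2.1 Adversary model

Fix $\epsilon\in(0,1/2)$. In every iteration the adversary controls at most $\epsilon R$ workers. It knows the problem instance, and it sees the honest messages before sending its own. Our lower bounds hold when it must choose the corrupt set before seeing any gradient, as in [DD20]. Our upper bounds hold even if it chooses afterwards.

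**Definition 1 (Minimax error).** A random tuple $(y_1,\dots,y_R)$ in $\mathbb R^d$ is *admissible with mean $\mu$* if it is $k$-wise independent and every $y_r$ has mean $\mu$ and covariance at most $I$. Let $\mathcal E_k(d,R)$ be the infimum of all $\Delta$ for which some estimator $\hat\mu$ of the received messages satisfies
$$\Pr[\|\hat\mu-\mu\|^2\le\Delta]\ge 9/10$$
for every admissible tuple and every adversary. Define $\mathcal G(d,R)$ in the same way, with $k=2$ and with every $y_r$ required to have law $\mathcal N(\mu,I)$.

## 3 Our Results

### 3.1 Convergence results

Let $\mathrm{Agg}$ be the polynomial-time filter described in Section 4.

> **Algorithm 1.** For $t=0,\dots,T-1$, the master broadcasts $x^t$, receives messages $\tilde g_1,\dots,\tilde g_R$, and sets $x^{t+1}=x^t-\frac1L\mathrm{Agg}(\tilde g_1,\dots,\tilde g_R)$.

Let $\Lambda_k$ be the smallest of the following quantities, where $p$ ranges over integers:
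$$1+\frac dR+\min\Big\{\sqrt d,\frac d{\sqrt R}\Big\},\tag{1}$$
$$1+d^{1/p}\Big(\sqrt{\frac{pd}R}+\frac{pd}R\Big),\qquad 4\le p\le k,\ p\text{ even},\tag{2}$$
$$d^{1/p}\Big(1+\frac{pd}R\Big),\qquad 3\le p\le k.\tag{3}$$

**Theorem 1 (Strongly-convex and non-convex).** *Suppose Assumptions 1–3 hold and $F$ is $L$-smooth. With $\Gamma=C(\sigma^2\Lambda_k/b+\kappa^2)$, Algorithm 1 has the following guarantees.*

- ***Strongly-convex:*** *if $F$ is $\nu$-strongly convex, then*
$$\mathbb EF(x^T)-F^*\le(1-\nu/L)^T\big(F(x^0)-F^*\big)+\frac{\Gamma}{2\nu}.$$
- ***Non-convex:***
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{2L(F(x^0)-F^*)}T+\Gamma.$$

The proof is in Appendix B.

### 3.2 Minimax results

**Theorem 2 (Bounded variance).** *For all $d$, $R$ and $k$, we have $\mathcal E_k(d,R)\le C\Lambda_k$. Moreover:*

1. $\mathcal E_2(d,R)=\Theta\big(1+d/R+\min\{\sqrt d,\,d/\sqrt R\}\big)$.
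2. *For $k\in\{2,3,5\}$, we have $\mathcal E_k(d,R)\ge c\,d/\max\{d,R\}^{1-1/k}$. In particular, $\mathcal E_k(d,R)=\Theta(d^{1/k})$ when $R=\Theta(d)$.*
3. *For every $k$, we have $\mathcal E_k(d,R)\ge c\,(d/R^{1-1/k})^{1/2}$.*

**Theorem 3 (Gaussian gradients).** *Fix $\epsilon\in(0,1/4)$ and $\gamma>0$, and let $R=\lfloor d^\gamma\rfloor$.*

1. *If $\gamma<2$, then $\mathcal G(d,R)\to\infty$ as $d\to\infty$.*
2. *If $t<\gamma<t+2$ for an even integer $t\ge2$, then for all sufficiently large $d$,*
$$c_t\,\epsilon^{2-2/t}\le\mathcal G(d,R)\le C_t\,\epsilon^{2-2/t},$$
*where $c_t,C_t>0$ depend only on $t$.*

We prove Theorem 2 in Section 5 and Theorem 3 in Section 6.

### 3.3 Remarks about Theorems 1–3

**Number of workers.** By (1) and (2), $R=kd^{1+1/\lfloor k/2\rfloor}$ workers give $\mathcal E_k=O(1)$. By part 3 of Theorem 2, constant error requires $R=\Omega(d^{1+1/(k-1)})$. So $R=O(d)$ requires $k=\Omega(\log d)$, and $R=d\cdot\mathrm{polylog}(d)$ requires $k=\Omega(\log d/\log\log d)$. The latter condition is also sufficient: take $p=\Theta(\min\{k,\log d\})$ in (2).

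**The value of Gaussian noise.** Between $d^2$ and $d^4$ workers, pairwise independent Gaussian gradients have error $\Theta(\epsilon)$. This is the rate of independent samples of which only a variance bound is known.

**The approximation error of SGD.** The vectors in Section 5.2 take finitely many values. For rational parameters, they are the gradients at the origin of losses $\frac12\|x\|^2+\langle z_i,x\rangle$ on one common dataset, with $b=1$ and $\kappa=0$. For these losses, $x^{t+1}-x^*$ is the negative of the aggregation error. The lower bounds of that section therefore apply in every iteration of Algorithm 1, even if $\mathrm{Agg}$ is replaced by any other translation-equivariant rule.

**Scope.** The lower bounds concern the aggregation of one iteration, under the worst $k$-wise independent law. They do not exclude gains from pooling iterations, or from choosing a particular sampling scheme. For general $k$, our upper and lower exponents differ by a factor of at most about two.

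## 4 Robust Gradient Estimation

For $S\subseteq[R]$, write $\bar z_S$ for the mean of $(z_r)_{r\in S}$. We use the following deterministic guarantee.

**Fact 1 ([AGS25]).** *For every $\alpha<1/2$ there is a constant $C_\alpha$ with the following property. Given an integer $f\le\alpha R$, a polynomial-time filter $\mathrm{Agg}$ satisfies, for all $z_1,\dots,z_R$ and all $S$ of size $R-f$,*
$$\|\mathrm{Agg}(z_1,\dots,z_R)-\bar z_S\|^2\le C_\alpha\Big\|\frac1{|S|}\sum_{r\in S}(z_r-\bar z_S)(z_r-\bar z_S)^T\Big\|.$$

We put $\epsilon'=\frac12(\frac12-\epsilon)$ and run the filter with $f=\lfloor\epsilon R\rfloor+\lfloor\epsilon'R\rfloor$.

**Theorem 4 (Robust gradient estimation).** *Under Assumptions 1–3, for every $x$,*
$$\mathbb E\|\mathrm{Agg}(\tilde g_1,\dots,\tilde g_R)-\nabla F(x)\|^2\le C\big(\sigma^2\Lambda_k/b+\kappa^2\big).$$

### 4.1 Matrix concentration

The next lemma takes the place of the subset lemma of [DD20]. It is proved in Appendix A.

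**Lemma 1.** *Let $\xi_1,\dots,\xi_R\in\mathbb R^d$ be $k$-wise independent with $\mathbb E\xi_r\xi_r^T\preceq I$. Obtain $S_0$ from $[R]$ by deleting the indices of the $\lfloor\epsilon'R\rfloor$ longest vectors, and let*
$$\lambda^*=\Big\|\frac1R\sum_{r\in S_0}\xi_r\xi_r^T\Big\|.$$
*Then $\mathbb E\lambda^*\le C\Lambda_k$, where $C$ depends only on $\epsilon'$.*

*Proof of Theorem 4.* Write $g_r=\nabla F_r(x)+\frac{\sigma}{\sqrt b}\xi_r$ and apply Lemma 1. Choose a set $S\subseteq S_0$ of $R-f\ge R/2$ honest workers. Then
$$\Big\|\frac1{|S|}\sum_{r\in S}(g_r-\nabla F(x))(g_r-\nabla F(x))^T\Big\|\le\frac{4\sigma^2}b\lambda^*+2\kappa^2.$$
This matrix is the sum of the empirical covariance of $S$ and $(\bar g_S-\nabla F(x))(\bar g_S-\nabla F(x))^T$. Both are positive semidefinite, so each obeys the same bound. Now use Fact 1 and the triangle inequality, and take expectations. ∎

The same proof applies to any admissible tuple. By Markov's inequality, $\mathcal E_k\le C\Lambda_k$.

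## 5 Lower Bounds

### 5.1 Reduction to a coupling

**Lemma 2.** *Let $(\mu,Y)$ and $(\mu',Y')$ be defined on one probability space. Suppose that, given $\mu$, the tuple $Y$ is exchangeable and admissible with mean $\mu$, and that the same holds for $(\mu',Y')$. Suppose that with probability at least $1/2$, the tuples differ in at most $\epsilon R$ places and $\|\mu-\mu'\|\ge\delta$. Then $\mathcal E_k\ge\delta^2/4$. The same statement holds for $\mathcal G$, with Gaussian tuples.*

*Proof.* Let $n=\lfloor\epsilon R\rfloor$. Form a list of length $R$ that starts with $y_1,\dots,y_{R-n}$. Continue it with those $y'_r$, $r\le R-n$, that differ from $y_r$, and pad it with zeros. If there are more than $n$ such vectors, use only zeros. Shuffle the list uniformly.

The positions of the last $n$ entries form a uniform set, independent of $(\mu,Y)$. By exchangeability, the other positions carry vectors with the law of the honest messages. So an adversary can produce the shuffled list. It chooses a uniform corrupt set in advance, observes the honest messages, and draws its own messages from their conditional law.

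Do the same with $Y$ and $Y'$ interchanged. On the event in the statement, the two lists are rearrangements of each other, so the shuffles can be coupled to give the same input. Run an estimator with guarantee $\Delta$ on both inputs, using the same coins. With probability at least $\frac12-\frac2{10}>0$, a single output is within $\sqrt\Delta$ of two means at distance at least $\delta$. Hence $\Delta\ge\delta^2/4$. ∎

### 5.2 Hiding a mean in an incidence graph

We construct independent sparse gradients whose signs lean towards a vector $v$. Changing a few of them removes the bias of each single sign. If $v$ is random, the dependence that remains can be seen only along cycles of overlapping supports.

Put $\alpha=\epsilon/4$. Let $\mathcal L$ be a random subset of $[d]$, and let $\mathcal L_1,\dots,\mathcal L_R$ be independent copies of it. The *incidence graph* joins worker $r$ to each coordinate in $\mathcal L_r$. Call a worker *tangled* if it lies on a cycle of length at most $2k$.

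**Lemma 3.** *Suppose that $\Pr[j\in\mathcal L]=\theta>0$ for all $j$, that $\mathrm{Cov}(\mathbf 1_{\mathcal L})\preceq3\theta I$, and that each worker is tangled with probability at most $\alpha$. Then $\mathcal E_k\ge\epsilon^2\theta d/256$.*

*Proof.* Let $\rho=\alpha/(1-\alpha)$. Independently of each other and of the supports, draw a uniform $v\in\{\pm1\}^d$ and signs $\zeta_{rj}$ of mean $\rho$. Set
$$y_r=\frac1{2\sqrt\theta}\sum_{j\in\mathcal L_r}v_j\zeta_{rj}e_j,\qquad\mu=\frac{\rho\sqrt\theta}2\,v.$$
Given $\mu$, the $y_r$ are i.i.d. with mean $\mu$. With $V=\mathrm{diag}(v)$, their covariance is
$$\frac1{4\theta}\Big[(1-\rho^2)\theta I+\rho^2V\,\mathrm{Cov}(\mathbf 1_{\mathcal L})V\Big]\preceq I.$$

Next we define $Y'$. Each worker independently, with probability $\alpha$, replaces all its signs $\zeta_{rj}$ by $-1$. Call the resulting signs $\zeta'_{rj}$. Each has mean $(1-\alpha)\rho-\alpha=0$. An untangled worker forms $y'_r$ from the formula above with $\zeta'$ in place of $\zeta$. A tangled worker uses fresh uniform signs in place of $v_j\zeta_{rj}$.

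We claim that, given all the supports, the signs used by any $k$ workers are independent and uniform. This is clear for the tangled ones. The untangled ones span a forest together with their coordinates, because a cycle among them would have length at most $2k$.

Delete from this forest all coordinates of degree at most one. The remaining forest has a vertex of degree at most one, and that vertex must be a worker $r$. So $r$ shares at most one coordinate with the other workers of the forest. Condition on their variables $\zeta'$ and on the entries of $v$ in their supports. At the shared coordinate $j$, if there is one, the sign of $r$ is uniform because $\zeta'_{rj}$ is. Each of its other signs contains an entry of $v$ on which we have not conditioned. Hence the whole sign vector of $r$ is uniform. Removing $r$ and repeating proves the claim.

The supports are independent, so $Y'$ is $k$-wise independent. It is exchangeable, and each $y'_r$ has mean $\mu'=0$ and covariance $I/4$. Also $\Pr[y_r\ne y'_r]\le2\alpha=\epsilon/2$. By Markov's inequality, Lemma 2 applies with $\delta^2=\rho^2\theta d/4\ge\epsilon^2\theta d/64$. ∎

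For the sharp bounds we use projective planes, generalized quadrangles and generalized hexagons.

**Fact 2 ([BCN89, Section 6.5], [Tan84]).** *Let $k\in\{2,3,5\}$ and let $q$ be a prime power. There is a system of $N=1+q+\dots+q^k$ points and $N$ lines whose incidence graph is $(q+1)$-regular and has girth $2k+2$. All singular values of its incidence matrix, except the largest, are at most $\sqrt{3q}$.*

*Proof of Theorem 2.* The upper bounds were proved in Section 4.

*Part 3.* Put each coordinate in $\mathcal L$ independently with probability $\theta$, where $\theta^2=\alpha R^{1/k-1}/d$. The covariance condition holds. For $2\le\ell\le k$, the expected number of cycles of length $2\ell$ through a given worker is at most
$$R^{\ell-1}d^\ell\theta^{2\ell}=\alpha^\ell R^{\ell/k-1}\le\alpha^\ell.$$
These terms sum to at most $\alpha$. Apply Lemma 3, noting that $\theta d=(\alpha d/R^{1-1/k})^{1/2}$.

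*Part 2.* In Fact 2, let $q\ge2$ be the smallest power of two with $N\ge\max\{d,R/\alpha\}$. Then $N\le C\max\{d,R\}$. Identify $[d]$ with any $d$ of the points, and let $\mathcal L$ be the intersection of a uniform line with $[d]$. We have $\theta=(q+1)/N\ge N^{1/k-1}$. The indicator of a uniform line has covariance at most $(3q/N)I$, and this bound passes to principal submatrices.

Suppose no other worker draws the same line as worker $r$. A cycle through $r$ of length at most $2k$ would join two distinct points of that line by a walk of length at most $2k-2$ that avoids the line. This contradicts the girth. So $r$ is tangled with probability at most $R/N\le\alpha$, and Lemma 3 gives the lower bound. At $R=\Theta(d)$, it matches (1) for $k=2$ and (3) for $k=3,5$.

*Part 1.* Part 2 supplies the term $\min\{\sqrt d,d/\sqrt R\}$. The term $d/R$ is the classical lower bound for an uncorrupted i.i.d. Gaussian sample. For the constant term, apply Lemma 2 to i.i.d. samples from $\mathcal N(0,I)$ and $\mathcal N(\epsilon e_1,I)$. These laws are at total variation distance at most $\epsilon/2$. ∎

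## 6 Gaussian Gradients

For a density $A$ on $\mathbb R$ and a unit vector $v$, let $P_{A,v}$ be the law with density $A$ along $v$ and an independent standard Gaussian on $v^\perp$. We say that $A$ *matches $m$ moments* if its first $m$ moments exist and equal those of $\varphi$.

**Lemma 4 (Hiding a direction).** *Let $A$ match $m\ge1$ moments, let $\gamma<m+1$, and let $\eta>0$. For all large $d$ and all $R\le d^\gamma$, there is a joint law of $(v,w_1,\dots,w_R,\xi_1,\dots,\xi_R)$ such that:*

1. *$v$ is uniform on the unit sphere and, given $v$, the $w_r$ are i.i.d. from $P_{A,v}$;*
2. *the $\xi_r$ are exchangeable and pairwise independent, each with law $\mathcal N(0,I)$;*
3. *$\Pr[\xi_r\ne w_r]\le\eta$ for every $r$.*

**Lemma 5 (Matching moments).** *Let $t\ge0$ be even and $\epsilon\in(0,1/4)$. There are densities $A,A'$ that match $t+1$ moments and satisfy $\mathrm{TV}(A,A'(\cdot-\delta))\le\epsilon/4$. Here $\delta>0$ is arbitrary if $t=0$, and $\delta=c_t\epsilon^{1-1/t}$ if $t\ge2$.*

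These lemmas are proved in Appendices C and D.

*Proof of Theorem 3.* **Lower bounds.** Take $t=0$ for part 1. Apply Lemma 4, with $m=t+1$ and $\eta=\epsilon/16$, to both densities of Lemma 5. This gives laws for $(v,w,\xi)$ and $(v,w',\xi')$.

Use a common $v$. Given $v$, couple $w_r$ and $w'_r$ so that $w_r=w'_r+\delta v$ with probability at least $1-\epsilon/4$. Then draw $\xi$ and $\xi'$ from their conditional laws.

The means must carry no information about the noise. Given $v$, and independently of everything else, draw $\mu$ and $\mu'$, each with law $\mathcal N(0,\tau^2I)$. For large $\tau$, they can be coupled so that $\mu'=\mu+\delta v$ with probability at least $1-\epsilon/8$. Neither conditional marginal depends on $v$. Hence $\mu$ is independent of $\xi$, and $\mu'$ is independent of $\xi'$.

Put $y_r=\mu+\xi_r$ and $y'_r=\mu'+\xi'_r$. Call $r$ bad if $y_r\ne y'_r$ or $\mu'\ne\mu+\delta v$. Each $r$ is bad with probability at most $\epsilon/2$. So with probability at least $1/2$, at most $\epsilon R$ indices are bad, and then also $\|\mu-\mu'\|=\delta$. Lemma 2 gives $\mathcal G\ge\delta^2/4$.

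**Upper bound.** This is the resilience argument of [SCV18]. Let $\xi_r=y_r-\mu$. By pairwise independence,
$$\mathbb E\Big\|\frac1R\sum_r\xi_r^{\otimes t}-\mathbb E\xi_1^{\otimes t}\Big\|_F^2\le\frac{\mathbb E\|\xi_1\|^{2t}}R=O(d^t/R)\to0.$$
Likewise $\mathbb E\|\frac1R\sum_r\xi_r\|^2=d/R\to0$. With probability tending to one, therefore,
$$\Big\|\frac1R\sum_r\xi_r\Big\|\le\epsilon,\qquad\sup_{\|u\|=1}\frac1R\sum_r\langle\xi_r,u\rangle^t\le M_t:=(t-1)!!+1.\tag{4}$$

The estimator looks for $\hat\mu$ and $(\hat\xi_r)$ satisfying (4) such that $\hat\mu+\hat\xi_r$ is the received message for all but $\epsilon R$ indices. It outputs $\hat\mu$. When (4) holds, the true values are one solution. For any solution, $\hat\mu-\mu=\xi_r-\hat\xi_r$ outside a set of at most $2\epsilon R$ indices. Sum over the other indices, project onto the direction of $\hat\mu-\mu$, and apply Hölder's inequality on the exceptional set. This gives
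$$(1-2\epsilon)\|\hat\mu-\mu\|\le2\epsilon+2(2\epsilon)^{1-1/t}M_t^{1/t}.$$
Squaring proves the bound. We make no claim about the running time of this estimator. ∎

## 7 Future Work

Several questions remain open. At $R=\Theta(d)$ and fixed $k\notin\{2,3,5\}$, our general bounds place the error between orders $d^{1/(2k)}$ and $d^{1/k}$. We do not know whether $O(\log d)$-wise independence gives constant error with $O(d)$ workers; our bound needs $O(d\log d)$. The sharp dependence on $\epsilon$ in Theorem 2 and the behavior at even $\gamma$ in Theorem 3 are also open.

## References

- [AGM03] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inf. Process. Lett.*, 2003.
- [AGS25] Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. *ICML*, 2025.
- [AH12] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
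- [AN08] N. Alon, A. Nussboim. $k$-wise independent random graphs. *FOCS*, 2008.
- [BCN89] A. Brouwer, A. Cohen, A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.
- [BGP12] I. Benjamini, O. Gurel-Gurevich, R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv, 2012.
- [BLO21] G. Boglioni Beaulieu, P. Lafaye de Micheaux, F. Ouimet. Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. *Dependence Modeling*, 2021.
- [CGR18] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- [CGT12] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator. *Inf. Inference*, 2012.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- [DD20] D. Data, S. Diggavi. Byzantine-resilient SGD in high dimensions on heterogeneous data. arXiv, 2020.
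- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- [DKK+22] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. Robust sparse mean estimation via sum of squares. *COLT*, 2022.
- [DKP20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [GDH26] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329.
- [HL19] S. Hopkins, J. Li. How hard is robust mean estimation? *COLT*, 2019.
- [Kri79] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
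- [LM21] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- [LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- [NN13] J. Nelson, H. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- [SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- [Tan84] R. M. Tanner. Explicit concentrators from generalized $N$-gons. *SIAM J. Algebraic Discrete Methods*, 1984.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.

## Appendix A: Proof of Lemma 1

Let $n=\lfloor\epsilon'R\rfloor$. If $n=0$, then $R<1/\epsilon'$ and $\mathbb E\lambda^*\le d\le\Lambda_k/\epsilon'$. So assume $n\ge1$.

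Fix $\delta\in(0,1)$, and put $a=d/(n\sqrt\delta)\le2d/(\epsilon'R\sqrt\delta)$. Let $Q$ be the number of indices with $\|\xi_r\|^2>aR$. Each index is counted with probability at most $n\sqrt\delta/R$. Pairwise independence gives $\mathbb EQ(Q-1)\le n^2\delta$, so $\Pr[Q>n]\le\delta$. When $Q\le n$, we have $\lambda^*\le\|\Sigma\|$, where
$$\Sigma=\sum_rX_r,\qquad X_r=\frac1R\,\xi_r\xi_r^T\,\mathbf 1\{\|\xi_r\|^2\le aR\}.$$
Note that $0\preceq X_r\preceq aI$, that $\mathbb E\Sigma\preceq I$, and that $\sum_r\mathbb EX_r^2\preceq aI$.

**The bound (1).** The nonzero eigenvalues of $R\Sigma$ are those of the Gram matrix of the truncated vectors. Separating its diagonal gives
$$\|\Sigma\|\le a+\frac1R\Big(\sum_{r\ne s}\langle\xi_r,\xi_s\rangle^2\Big)^{1/2}.$$
By pairwise independence, $\mathbb E\langle\xi_r,\xi_s\rangle^2\le d$ for $r\ne s$, and
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\sum_r\mathrm{tr}\,\mathbb EX_r^2\le ad.$$
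So each of the following holds with probability at least $1-\delta$:
$$\|\Sigma\|\le a+\sqrt{d/\delta},\qquad\|\Sigma\|\le1+\sqrt{ad/\delta}.$$

**The bounds (2) and (3).** Let $Z=\Sigma-\mathbb E\Sigma$. For $p\le k$, the numbers $\mathbb E\,\mathrm{tr}Z^p$ and $\mathbb E\,\mathrm{tr}\Sigma^p$ are the same as for fully independent vectors with the same marginals.

For independent summands, the matrix Bernstein moment generating function bound [Tro12] gives $\mathbb E\,\mathrm{tr}\,e^{sZ}\le de^{s^2a}$ whenever $|s|\le1/a$. Take $s=\min\{1/a,\sqrt{p/a}\}$, and use $|x|^p\le(p/(es))^p(e^{sx}+e^{-sx})$. In the independent case we obtain
$$\mathbb E\,\mathrm{tr}|Z|^p\le2d\,w^p,\qquad w=\max\{pa,\sqrt{pa}\}.$$
The triangle inequality for Schatten norms then gives $\mathbb E\,\mathrm{tr}\Sigma^p\le2d(1+w)^p$.

The first estimate transfers to our vectors when $p$ is even. The second transfers for every $p\le k$. Since $\Sigma\succeq0$, Markov's inequality shows that each of the following holds with probability at least $1-\delta$:
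$$\|\Sigma\|\le1+(2d/\delta)^{1/p}w\quad(p\text{ even}),\qquad\|\Sigma\|\le(2d/\delta)^{1/p}(1+w).$$

**Taking expectations.** Since $p\ge3$ and $a$ is proportional to $\delta^{-1/2}$, each of the four bounds grows at most like $\delta^{-5/6}$. Choosing the one that attains $\Lambda_k$ gives
$$\Pr[\lambda^*>C\Lambda_k\delta^{-5/6}]\le2\delta\qquad\text{for all }\delta\in(0,1).$$
Integrating this tail proves the lemma. ∎

## Appendix B: Convergence Proof of Theorem 1

Let $e^t$ be the aggregation error at $x^t$. By Theorem 4, $\mathbb E\|e^t\|^2\le\Gamma$. Smoothness and the step size $1/L$ give
$$F(x^{t+1})\le F(x^t)-\frac1{2L}\|\nabla F(x^t)\|^2+\frac1{2L}\|e^t\|^2.$$
Taking expectations and summing over $t$ proves the non-convex bound.

If $F$ is $\nu$-strongly convex, then $\|\nabla F(x)\|^2\ge2\nu(F(x)-F^*)$. Hence
$$\mathbb EF(x^{t+1})-F^*\le(1-\nu/L)\big(\mathbb EF(x^t)-F^*\big)+\frac\Gamma{2L}.$$
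Solving this recurrence proves the other bound. ∎

## Appendix C: Proof of Lemma 4

Each worker receives $J$ independent Gaussian candidates and selects one of them. A selection biased by $v$ produces approximately $P_{A,v}$. We then modify the selection so that, given all the candidates, the selected indices are pairwise independent and uniform. The selected vectors are then exactly pairwise independent and Gaussian.

In this appendix, constants may depend on $A$, $m$, $\gamma$ and $\eta$, but not on $d$.

### C.1 Making a selection pairwise independent

For a matrix $M$ indexed by $[R]\times[J]$, let $\mathrm{off}(M)$ be $M$ with its $R$ diagonal blocks set to zero. Then $\|\mathrm{off}(M)\|\le2\|M\|$.

**Claim 1.** *Let $Z=(Z_{ri})$ be random, with $Z_{ri}\ge-1$ and $\sum_{i\in[J]}Z_{ri}=0$ for each $r$. Let $P$ be the law on $[J]^R$ obtained by drawing $Z$ and then letting each $r$ independently select $i$ with probability $(1+Z_{ri})/J$. Put $z=\mathbb EZ$ and $M=\mathrm{off}(\mathbb EZZ^T)$. Suppose $0<\eta\le1/2$ and $\|z\|,\|M\|\le\eta/20$. Then there are laws $P',P''$ such that $(1-2\eta)P+\eta P'+\eta P''$ has pairwise independent uniform coordinates.*

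*Proof.* Under $P$, workers $r\ne s$ select $(i,j)$ with probability
$$J^{-2}\big(1+z_{ri}+z_{sj}+M_{ri,sj}\big).$$
Let $P'$ be the product law defined by the fixed vector $z'=-(1-2\eta)z/\eta$. It is a valid law because $\|z'\|\le1/20$, and it cancels the linear terms in the mixture. It remains to find $P''$ with pair probabilities $J^{-2}(1+M''_{ri,sj})$, where
$$M''=-\frac{1-2\eta}{\eta}M-\mathrm{off}(z'z'^T).$$
We have $\|M''\|\le1/16$, and every block of $M''$ has zero row and column sums.

Draw independent uniform indices $i_r^+,i_r^-\in[J]$ for every $r$. Let $D$ be the matrix with columns $e_{r,i_r^+}-e_{r,i_r^-}$, and put $W=D^TM''D$. Then $W$ has zero diagonal, and $\|W\|\le1/8$ because $\|D\|^2\le2$.

Let $H_{rs}=\sin(\pi W_{rs}/2)$. We have $|H_{rs}-\pi W_{rs}/2|\le W_{rs}^2$ and $\sum_sW_{rs}^2\le\|W\|^2$. Therefore
$$\|H\|\le\frac\pi{16}+\frac1{64}<1,$$
so $I+H$ is a correlation matrix. Let $\chi_r$ be the signs of a centered Gaussian vector with this covariance. Given $W$, they have mean zero, and $\mathbb E\chi_r\chi_s=\frac2\pi\arcsin H_{rs}=W_{rs}$. Worker $r$ selects $i_r^{\chi_r}$.

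The probability that $r$ and $s$ select $(i,j)$ is
$$\sum_{a,a'\in\{\pm1\}}\frac1{4J^2}\,\mathbb E\big[1+aa'W_{rs}\ \big|\ i_r^a=i,\ i_s^{a'}=j\big].$$
Here $aa'W_{rs}$ is $M''_{ri,sj}$ plus three terms that each involve an unconditioned uniform index. Those terms average to zero. So the probability is $J^{-2}(1+M''_{ri,sj})$. ∎

### C.2 A kernel bound

Let $\omega_d$ be the density of $\sqrt d\,\langle u,v\rangle$, where $u$ is a fixed unit vector and $v$ is uniform on the sphere.

**Claim 2.** *Fix $B$ and $\gamma'<m+1$. Suppose $|h|\le B$ and $\int x^jh\,\omega_d=0$ for $0\le j\le m$. Define*
$$K(u,u')=\mathbb E_v\big[h(\sqrt d\langle u,v\rangle)\,h(\sqrt d\langle u',v\rangle)\big].$$
*Draw $N\le d^{\gamma'}$ independent uniform unit vectors $u_1,\dots,u_N$. Let $K_0$ have off-diagonal entries $K(u_i,u_j)$ and zero diagonal. Then $\mathbb E\|K_0\|\to0$ as $d\to\infty$, uniformly in $h$.*

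*Proof.* Let $G_\ell$ be the Gegenbauer polynomials of the sphere, normalized by $G_\ell(1)=1$. Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$. We use the following standard facts, valid for $d\ge3$ [AH12, Chapter 2].

- The kernels $G_\ell(\langle u,u'\rangle)$ are positive semidefinite, and
$$\mathbb E_v\,G_\ell(\langle u,v\rangle)G_{\ell'}(\langle v,u'\rangle)=\mathbf 1\{\ell=\ell'\}\,G_\ell(\langle u,u'\rangle)/N_\ell.$$
- $N_\ell$ is nondecreasing in $\ell$, and $N_{m+1}=\Theta(d^{m+1})$.
- $G_\ell(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,\zeta\big)^\ell$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

Expand $h(\sqrt d\,s)=\sum_{\ell>m}b_\ell\sqrt{N_\ell}\,G_\ell(s)$, where $\sum_\ell b_\ell^2\le B^2$. Then $K=\sum_\ell b_\ell^2G_\ell$. In the positive semidefinite order on kernels,
$$\mathbb E_vK(u,v)K(v,u')=\sum_{\ell>m}\frac{b_\ell^4}{N_\ell}G_\ell(\langle u,u'\rangle)\preceq\lambda K,\qquad\lambda=\frac{B^2}{N_{m+1}}.\tag{5}$$

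The complex number in the third fact has modulus at most $\min\{1,\sqrt{s^2+\zeta^2}\}$. Hence
$$|K(u,u')|\le C\big(|\langle u,u'\rangle|^{m+1}+d^{-(m+1)/2}\big).$$
The tail bound $\Pr[|\langle u_i,u_j\rangle|>s]\le2e^{-ds^2/2}$ and a union bound now give
$$\mathbb E\max_{i\ne j}K(u_i,u_j)^2\le C(\log d/d)^{m+1}.\tag{6}$$

For $U\subseteq[N]$, let $K_U$ keep only the entries of $K_0$ in $U\times U^c$. The average of $K_U$ over all $U$ is $K_0/4$. So $x:=\mathbb E\|K_0\|$ is at most $4\max_U\mathbb E\|K_U\|$.

Fix $U$, and condition on the vectors indexed by $U^c$. The rows $a_i$, $i\in U$, of $K_U$ are then independent. For independent random vectors in $\mathbb R^N$, [CGT12, Theorem A.1] gives
$$\mathbb E\Big\|\sum_ia_ia_i^T\Big\|\le2\Big\|\sum_i\mathbb Ea_ia_i^T\Big\|+C\log(2N)\,\mathbb E\max_i\|a_i\|^2.$$
By (5), each $\mathbb Ea_ia_i^T$ is at most $\lambda$ times the kernel matrix of $K$ on $U^c$. That matrix has norm at most $B^2+\|K_0\|$. Removing the conditioning and using (6), we obtain
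$$x^2\le32N\lambda(B^2+x)+CN\log(2N)\,(\log d/d)^{m+1}.$$
Since $\gamma'<m+1$, this says that $x^2\le o(1)(1+x)$. Thus $x\to0$. ∎

### C.3 Completing the proof

We may assume $\eta\le1/2$, and it suffices to prove the lemma with $5\eta$ in item 3.

Let $p_0,\dots,p_m$ be the polynomials of degree at most $m$ that satisfy $\int_{-1}^1x^ip_j(x)\,dx=\mathbf 1\{i=j\}$ for $0\le i\le m$. Extend them by zero outside $[-1,1]$.

**Choosing $h$.** For a small $\eta'>0$, choose a continuous, compactly supported $\psi\ge0$ with
$$\int(1+|x|^m)\,|\psi\varphi-(1-\eta)A|\le\eta'.$$
Put $h_0=\psi+\eta-1$. Since $A$ matches $m$ moments, $|\int x^jh_0\varphi|\le\eta'$ for $0\le j\le m$.

The densities $\omega_d$ converge to $\varphi$ locally uniformly, and each of their moments is bounded in $d$. So for large $d$, the numbers $\beta_j=\int x^jh_0\,\omega_d$ satisfy $|\beta_j|\le2\eta'$. Define
$$h=h_0-\sum_{j=0}^m\beta_j\,p_j/\omega_d,$$
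where the correction is zero outside $[-1,1]$. Then $h$ has the vanishing moments required in Claim 2, and $|h|\le B$ for some $B$ independent of $d$. If $\eta'$ is small enough, we also have
$$|h-h_0|\le\eta/2,\qquad1+h\ge\eta/2,\qquad\int|(1+h_0)\varphi-A|\le3\eta.\tag{7}$$

**The biased selection.** Let $J=\lceil\log^2d\rceil$. Draw independent candidates $x_{ri}\sim\mathcal N(0,I)$ for $(r,i)\in[R]\times[J]$, and an independent uniform unit vector $v$. Put
$$H_{ri}=h\big(\sqrt d\,\langle x_{ri},v\rangle/\|x_{ri}\|\big),\qquad\bar H_r=\frac1J\sum_iH_{ri},$$
$$Z^\circ_{ri}=H_{ri}-\bar H_r,\qquad Z_{ri}=Z^\circ_{ri}\,\mathbf 1\{\bar H_r\le\eta/2\}.$$
By (7), $Z_{ri}\ge-1$. Given $v$, the $H_{ri}$ are independent, bounded and centered. By Hoeffding's inequality, $\Pr[Z\ne Z^\circ]\le R\,e^{-J\eta^2/(8B^2)}$, which decays faster than any power of $d$.

Let each worker $r$ independently select $x_{ri}$ with probability $(1+Z_{ri})/J$. Given $v$, the selected vectors are i.i.d. Up to $o(1)$ in total variation, their density relative to $\mathcal N(0,I)$ is
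$$1+(1-1/J)\,h\big(\sqrt d\,\langle x,v\rangle/\|x\|\big).$$
Now $\|x\|/\sqrt d\to1$ in probability, and $h_0$ is bounded and continuous. So by (7), each selected vector is within $2\eta$ of $P_{A,v}$ in total variation, for large $d$. Couple the selected vectors with i.i.d. vectors $w_r\sim P_{A,v}$ accordingly.

**The correction.** Condition on the candidates, so that $Z$ is random only through $v$. We have
$$\mathbb E_vZ^\circ=0,\qquad\mathrm{off}(\mathbb E_vZ^\circ Z^{\circ T})=\Pi\,\mathrm{off}(K_0)\,\Pi.$$
Here $\Pi$ is the orthogonal projection that centers each block, and $K_0$ is the matrix of Claim 2 for the $N=RJ$ normalized candidates. Claim 2 applies with any $\gamma'\in(\gamma,m+1)$.

Replacing $Z^\circ$ by $Z$ changes both quantities by at most $CN\Pr_v[Z\ne Z^\circ]$ in norm, and this has expectation $o(1)$. So, with probability $1-o(1)$ over the candidates, the hypotheses of Claim 1 hold.

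When they hold, select from the mixture given by Claim 1, keeping the biased selection with probability $1-2\eta$. Otherwise select independently and uniformly. Let $\xi_r$ be the selected vectors.

For every value of the candidates, any two selected indices are uniform on $[J]^2$. That pair of indices is therefore independent of the candidates. It follows that $\xi_r$ and $\xi_s$ are independent standard Gaussians whenever $r\ne s$. Moreover,
$$\Pr[\xi_r\ne w_r]\le2\eta+2\eta+o(1)\le5\eta.$$
Applying one uniform permutation to both $(\xi_r)$ and $(w_r)$ gives exchangeability. ∎

## Appendix D: Proof of Lemma 5

For $t=0$, put $\beta=\epsilon/4$ and take
$$A'=\varphi,\qquad A=(1-\beta)\,\mathcal N(\delta,1)+\beta\,\mathcal N\big(-(1-\beta)\delta/\beta,\,1\big).$$
Both have mean zero, and $\mathrm{TV}(A,A'(\cdot-\delta))\le\beta$.

Now let $t\ge2$ and $m=t+1$, and use the functions $p_j$ of Appendix C.3. Put $D=\epsilon^{-1/t}\ge1$ and $\beta=c_1\epsilon$, where $c_1\le1/4$ is small and depends only on $t$. Let $U$ be the uniform density on $[-D,D]$, and let $u_j=\int x^jU$. Since $m$ is odd and the odd moments vanish, $0\le u_j\le D^t=1/\epsilon$ for all $j\le m$. Define
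$$A=\varphi+\beta U-\beta\sum_{j=0}^mu_jp_j.$$
The last term is supported on $[-1,1]$. For small $c_1$, it is at most $\varphi(1)$ in absolute value. Hence $A\ge\beta U$, and $A$ is a density that matches $m$ moments.

Let $\delta=c_2\beta D\le1$. For a standard normal $g$, put $\Delta_j=\mathbb E(g+\delta)^j-\mathbb Eg^j$, so that $|\Delta_j|\le C_t\delta$. Define $A'$ by
$$A'(x-\delta)=A(x)+\sum_{j=1}^m\Delta_jD^{-j-1}p_j(x/D).$$
The added term has integral zero and $j$-th moment $\Delta_j$. It is supported on $[-D,D]$, and its absolute value is at most $C_t\delta/D^2$. This is at most $\beta/(2D)$ when $c_2$ is small enough in terms of $t$.

So $A'(\cdot-\delta)$ is a density with the first $m$ moments of $\mathcal N(\delta,1)$, and it is within $\beta\le\epsilon/4$ of $A$ in total variation. Thus $A'$ matches $m$ moments, and $\delta=c_1c_2\,\epsilon^{1-1/t}$. ∎
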